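# Caution Without Foresight: The Price of Unknown Inputs in Bandits with Unbounded Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a dangerous action is worth trying depends on which inputs will arrive later. We study this dependence in the abstention bandit of Liaw and Plaut, where committing yields a Lipschitz reward that can be arbitrarily negative. We allow arbitrary input sequences and compare the agent, on each sequence, with the minimax regret of a clairvoyant who knows that sequence in advance but does not know the rewards. If rewards are bounded or inputs are one-dimensional, the agent can match the clairvoyant up to a constant. With unbounded rewards in any dimension $n\ge2$, the optimal ratio is $\Theta(\sqrt{\ln T})$. More generally, it is $\Theta(\sqrt{\min\{T/H,\ln T\}})$ for an agent that sees $H$ inputs ahead, and we determine the whole tradeoff between harm caused and reward forgone. The gap has a qualitative consequence: every algorithm has linear regret on some input sequence that another algorithm learns for all reward functions.

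## 1 INTRODUCTION

A system deployed in a high-stakes setting will eventually face an input far from anything it was trained on. It can abstain, or it can try its policy and risk a severe loss. Trying is reasonable if many similar inputs will follow, and reckless if none will. Unfortunately, the system must decide before it finds out which case it is in.

Liaw and Plaut (2026) model this decision as a two-action contextual bandit. Abstaining gives zero reward. Committing gives a Lipschitz reward that is positive at the origin, at most 1, and unbounded below. They obtain sublinear regret for i.i.d. inputs by exploring only within a ball around the origin, and they leave worst-case sequences for future work.

With i.i.d. inputs, the past predicts the future. Without that assumption, some sequences are hopeless even when announced in advance, so a fair standard is the best guarantee available for the particular sequence at hand. This leads to our question: **how much does a cautious agent lose because it cannot foresee its inputs?**

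Let $V(\mathbf x)$ be the minimax regret of a *clairvoyant* who is given the input sequence $\mathbf x$. Its guarantee must hold for every reward function, so the sequence cannot tell it which inputs are dangerous. The sequence does tell it which inputs will later have neighbors, and hence where a catastrophe would at least be informative. We show that this knowledge is worth a factor of order $\sqrt{\ln T}$.

The optimal agent follows a simple rule. It considers committing on $x$ only when, at each scale $\rho\le\|x\|$, it has seen about $\rho/\sqrt{\ln\rho}$ inputs within distance $\rho$ of $x$.

**Contributions.**

1. For $n\ge2$, we show that guaranteeing harm at most $\alpha V(\mathbf x)$ and forgone reward at most $\beta V(\mathbf x)$ requires $\alpha\beta\gtrsim\min\{T/H,\ln T\}$ (Theorem 1).
2. We show that no single agent learns on every learnable sequence (Theorem 2).
3. We give an algorithm that attains the entire tradeoff, and a horizon-free version with regret $O(V\sqrt{\ln(2+V)})$. Without noise, these bounds hold in every metric space with absolute constants (Theorem 3).
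4. We show that the gap needs both unbounded rewards and a second dimension (Theorem 4).

**Organization.** Section 3 defines the model. Section 4 proves the impossibility results. Section 5 presents the algorithm and its guarantees. Section 6 outlines the analysis, and Appendix A gives the remaining proofs in full.

## 2 RELATED WORK

### 2.1 Lipschitz contextual bandits

Slivkins (2014) treats adversarial inputs with bounded rewards and refines a partition where inputs accumulate. We use this idea to handle noise. Zhao et al. (2025) obtain nearly minimax rates for unbounded i.i.d. inputs, but assume bounded reward gaps. The closest work is Liaw and Plaut (2026), whose model we adopt. Plaut et al. (2025) avoid catastrophe under adversarial inputs by querying a mentor.

### 2.2 The value of knowing the inputs

**Transductive learning.** Ben-David et al. (1997) compared online classification with and without advance knowledge of the inputs, and Chase et al. (2025) determined the largest possible gap. That comparison takes the worst case over sequences on both sides. Ours is made sequence by sequence.

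**Universal learning.** An algorithm is *optimistically universal* if it learns under every input process for which learning is possible (Hanneke, 2021). Such algorithms exist for contextual bandits with stationary rewards and no regularity in the input (Blanchard et al., 2023a). They can fail to exist for adversarial rewards (Blanchard et al., 2023b). Theorem 2 exhibits a failure with stationary Lipschitz rewards.

**Abstention under injections.** Edelman and Goel (2026) and Blanchard et al. (2026) quantify the cost of not knowing the clean input distribution in classification with abstention. Losses in that model are bounded.

### 2.3 Other related work

Several of our tools are classical. Waiting until local demand justifies a cost, and charging each scale to a packing, come from online rent-or-buy problems (see Umboh, 2015). Our hard sequences run from coarse to fine, as in lower bounds for online Steiner trees (Imase and Waxman, 1991; Alon and Azar, 1993). Excluding a ball around a bad observation goes back to Piyavskii (1972). Tradeoffs between the two kinds of error under one-sided feedback appear in apple tasting (Helmbold et al., 2000). We know of no earlier competitive analysis of abstention with unbounded rewards.

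## 3 PRELIMINARIES

**Actions and rewards.** On round $t\in[T]$ the agent sees $x_t\in\mathbb R^n$ and either abstains ($y_t=0$) or commits ($y_t=1$). Abstaining gives reward zero and no information. Committing reveals $r_t=r(x_t)+\eta_t$, where the $\eta_t$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma\ge0$.

**Regularity.** We rescale inputs so that the known Lipschitz constant is 1. The unknown $r$ then belongs to the class $\mathcal R$ of 1-Lipschitz functions with $r\le1$ and $r(\mathbf 0)>0$.

**Input model.** The sequence $\mathbf x=(x_1,\dots,x_T)$ is arbitrary and fixed before play. An agent with *lookahead* $H\ge1$ sees the inputs up to round $t+H-1$ before choosing $y_t$. An *online* agent has $H=1$. An *anytime* agent does not know $T$. We write
$$\Lambda=\min\{T/H,\ \ln T\}.$$

**Objective.** Let $r^+$ and $r^-$ be the positive and negative parts of $r$. Regret is $\mathrm{Reg}=\mathrm{Harm}+\mathrm{Miss}$, where
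$$\mathrm{Harm}=\sum_t y_t\,r^-(x_t),\qquad \mathrm{Miss}=\sum_t(1-y_t)\,r^+(x_t).$$
Our benchmark is
$$V(\mathbf x)=\inf_{\text{algorithms}}\ \sup_{r\in\mathcal R}\ \mathbb E[\mathrm{Reg}],$$
where the algorithm may be randomized and designed for $\mathbf x$. Always abstaining shows that $V(\mathbf x)\le T$. Let $V_{\rm bd}(\mathbf x)\le V(\mathbf x)$ be the same quantity when $r\ge-1$ is also promised.

**Packings.** Let $B(z,\rho)$ be a closed ball. Let $N_t(z,\rho)$ count the rounds $s\le t$ with $x_s\in B(z,\rho)$, and put $N=N_T$. A finite family of pairs $(z_i,\rho_i)$ is *separated* if
$$\|z_i\|>4\rho_i\quad\text{and}\quad\|z_i-z_j\|\ge4(\rho_i+\rho_j)\ \text{ for } i\ne j.$$
For a subsequence $\mathbf u$ of $\mathbf x$, define
$$\Phi=\sup\sum_i\min\{\rho_i,N(z_i,\rho_i)\},\qquad P(\mathbf u)=\sup\sum_i\rho_i.$$
Both suprema range over separated families with all $\rho_i\ge1$. For $P(\mathbf u)$, the centers must also be entries of $\mathbf u$. Note that $\Phi\le T$, and that $\Phi\ge1$ as soon as some input has norm greater than 4.

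The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on $n$ and $\sigma$.

## 4 THE VALUE OF FORESIGHT

We give two impossibility results. The first is quantitative. The second shows that the gap can separate learning from failing to learn.

**Theorem 1 (The price of not knowing the inputs).** *Let $n\ge2$ and $\alpha,\beta\ge1$. Suppose an algorithm with lookahead $H$ satisfies*
$$\mathbb E[\mathrm{Harm}]\le\alpha V(\mathbf x)\quad\text{and}\quad\mathbb E[\mathrm{Miss}]\le\beta V(\mathbf x)$$
*for all $\mathbf x$ of length $T$ and all $r\in\mathcal R$. Then $\alpha\beta\gtrsim\Lambda$. In particular, a guarantee $\mathbb E[\mathrm{Reg}]\le K\,V(\mathbf x)$ requires $K\gtrsim\sqrt\Lambda$.*

**Theorem 2 (No agent is universally cautious).** *Let $n\ge2$. For every anytime online algorithm there is an infinite input sequence with two properties.*

1. *For some fixed $r\in\mathcal R$, the algorithm has $\limsup_T\mathbb E[\mathrm{Reg}(T)]/T\ge1/12$, and $\mathrm{Reg}(T)/T\not\to0$ with positive probability.*
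2. *Another anytime algorithm has $\mathrm{Reg}(T)/T\to0$ almost surely for every $r\in\mathcal R$, and also in expectation uniformly over $\mathcal R$.*

Both proofs use a random Cantor set of dimension one, which is just thin enough to explore cheaply. The adversary presents candidate points of this set from coarse to fine. Occasionally a candidate is a trap, and the set then grows in a spare direction instead. The clairvoyant knows which candidates end up in the set, but the agent finds out too late.

**The construction.** Fix an integer $J\ge1$ and $q,s\in(0,\frac12]$ with $qsJ\le1$. Put
$$m_j=4^{J-j},\qquad \rho_j=m_j/s,\qquad R=4^J/s.$$
Identify a word $u=u_1\cdots u_j$ over the digits $\{0,\pm e_1,\pm e_2\}$ with the point $6\sum_i\rho_iu_i$. Its norm is at most $2R$. When comparing words, pad them with zeros. Distinct digits are at distance between 1 and 2, so:

- words that agree in their first $j$ digits are at distance at most $4\rho_j$;
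- words that differ somewhere in their first $j$ digits are at distance at least $2\rho_j$.

Let $Z_0$ contain the empty word. At level $j=1,\dots,J$, process each $u\in Z_{j-1}$ in turn:

1. Call $ue_1$ a *suspect*. Using a fresh coin, declare it a *trap* with probability $q$ and *benign* otherwise. If more than $R/2$ rounds have already been spent on traps, ignore the coin and declare it benign.
2. Present the suspect for $m_j$ consecutive rounds.
3. Add $u0$, $u(-e_1)$ and $u(-e_2)$ to $Z_j$. Also add $ue_1$ if it is benign, and $ue_2$ if it is a trap.

After each level, present the origin $H-1$ times. Then $|Z_j|=4^j$, and the sequence has length $J(4^{J-1}+H-1)$. At most $R/2+m_1\le R$ rounds are spent on traps.

Writing $\rho_z=\rho_j$ for a trap $z$ at level $j$, define
$$r(x)=\min\Big\{1,\ \min_{\text{traps }z}\big(\|x-z\|-\rho_z\big)\Big\}.\tag{1}$$
A trap at level $j$ differs in its first $j$ digits from the origin and from every other suspect. Since $\rho_j\ge2$, it follows that $r=-\rho_z$ at each trap $z$, while $r=1$ at benign suspects and at the origin. In particular, $r\in\mathcal R$.

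Let $G_{\rm h}\le\mathrm{Harm}$ be the sum of $\rho_z$ over traps on which the agent ever commits. Let $G_{\rm m}\le\mathrm{Miss}$ be the number of rounds spent on benign suspects on which it never commits.

**Lemma 1.** *(a) Every algorithm with lookahead $H$ has $\mathbb E[G_{\rm h}/q+G_{\rm m}/s]\ge JR/16$. (b) Every sequence produced by the construction has $V(\mathbf x)\le C_0R$, where $C_0=C_0(n,\sigma)$.*

*Proof.* (a) The number of rounds belonging to suspects whose coin says "trap" has mean $qJ4^{J-1}\le R/4$. By Markov's inequality, each given coin is ignored with probability at most $1/2$.

Fix a suspect at level $j$, and condition on a past in which its coin is not ignored. The inputs visible during its run do not depend on that coin, because the padding hides the next level. Earlier rewards do not depend on it either. Hence the event that the agent commits at least once during the run is independent of the coin. If this event has probability $p$, the suspect's expected contribution to $G_{\rm h}/q+G_{\rm m}/s$ is
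$$p\rho_j+(1-p)(1-q)\rho_j\ge\rho_j/2.$$
Summing gives at least $\sum_j4^{j-1}\rho_j/4=JR/16$.

(b) The clairvoyant commits at the origin and abstains on traps, which costs at most $R$ under any reward function. It runs Algorithm 2 on the subsequence $\mathbf u$ of benign suspects. By Lemma 4 below, whose proof is independent of this section, the expected cost for any reward function is at most a constant times
$$P(\mathbf u)+\sum_j4^{j-1}\sqrt{m_j}\ \le\ P(\mathbf u)+R.$$

Every benign suspect belongs to $Z_J$. We claim that
$$|Z_J\cap B(z,\rho)|\ge s\rho/16\qquad\text{for } z\in Z_J\text{ and }\rho<4R.\tag{2}$$
If $\rho<4\rho_J=4/s$, the point $z$ suffices. Otherwise choose $j$ with $4\rho_j\le\rho<16\rho_j$. The $m_j=s\rho_j$ words of $Z_J$ that share their first $j$ digits with $z$ all lie in the ball, which proves (2).

The balls of a separated family centered in $Z_J$ are disjoint and have radii below $4R$. Thus $P(\mathbf u)\le16|Z_J|/s=16R$. ∎

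*Proof of Theorem 1.* We may assume $\Lambda\ge4$. Take $J=\lfloor\Lambda/4\rfloor$. The construction then has length at most $T$, and we pad it with the origin, which costs the clairvoyant nothing. Suppose that $\alpha\beta\le cJ$ for a sufficiently small constant $c$. Then $q=64C_0\alpha/J$ and $s=64C_0\beta/J$ satisfy $q,s\le\frac12$ and $qsJ\le1$. The assumed guarantees and Lemma 1(b) give
$$\mathbb E[G_{\rm h}/q+G_{\rm m}/s]\le C_0R(\alpha/q+\beta/s)=JR/32,$$
contradicting Lemma 1(a). ∎

*Proof of Theorem 2.* Concatenate independent copies of the construction with $H=1$. Copy $k\ge1$ uses $J=4^k$ and $q=s=1/(2\sqrt J)$. It has length $T_k=J4^{J-1}$ and scale $R_k=8\cdot2^{-k}T_k$. Translate it by $10R_ke_1$, and precede it by $T_k$ rounds at the origin.

Copy $k$ ends by round $3T_k$ and lies in the annulus $8R_k\le\|x\|\le12R_k$. Since $R_{k+1}\ge16R_k$, formula (1) applied to all traps defines a single $r\in\mathcal R$ with the same values at the suspects as before.

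Let $G_k=G_{\rm h}+G_{\rm m}$ for copy $k$. Lemma 1(a) gives $\mathbb E G_k\ge T_k/4$, and always $G_k\le R_k/s+T_k=17T_k$. By the reverse Fatou lemma, some outcome of the coins satisfies
$$\limsup_k\ \mathbb E[G_k\mid\text{coins}]/T_k\ge1/4.$$
Fix this outcome. The first claim of property 1 follows. A second application of reverse Fatou gives $\mathbb E[\limsup_kG_k/T_k]\ge1/4$, which proves the other claim.

For property 2, run the clairvoyant of Lemma 1(b) on the whole sequence. Let $X_k$ be its regret through copy $k$ under an arbitrary reward function. In a separated family, a ball centered in copy $i$ has radius below $3R_i$, so (2) still applies to each copy. Hence $\mathbb EX_k\lesssim\sum_{i\le k}R_i\lesssim2^{-k}T_k$.

From the start of copy $k$ until the start of copy $k+1$, we have $\mathrm{Reg}(T)/T\le X_k/T_k$. These bounds have summable expectations, which gives both forms of convergence. ∎

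## 5 ALGORITHM AND MAIN RESULT

Our agent has two parts. A *gate* looks only at inputs and decides which ones are worth learning about. A *learner* handles the inputs that the gate admits.

**Algorithm 1 (Density gate).** The parameters are $\kappa_4,\kappa_5,\ldots\in(0,1]$. On round $t$:

1. Let $e=\min\{T,H\lceil t/H\rceil\}$. For an online agent, $e=t$.
2. If $N_e(x_t,2^j)\ge\kappa_j2^j$ for every $j\ge4$ with $2^j\le\|x_t\|$, admit $x_t$ and pass it to the learner.
3. Otherwise reject $x_t$ and abstain.

If $\sigma=0$, the learner is the *exclusion rule*: commit on $x$ unless some earlier commit $z$ satisfies $r(z)+\|x-z\|\le0$.

With noise we use bins. Let $w_0$ be the largest power of two that is at most $1/\sqrt n$. For a half-open dyadic cube $Q$, let $w_Q$ be its side, $z_Q$ its center, and $\rho_Q=\sqrt n\,w_Q$ its diameter. A *bin* is such a cube with $w_Q\le w_0$ and $\|z_Q\|\ge8\rho_Q$. Children of bins are bins, and every $x\neq\mathbf 0$ lies in arbitrarily small bins.

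A maximal bin is a *root*, and a root with $w_Q<w_0$ is *inner*. The parent of an inner root is not a bin, so every point of an inner root has norm below $17\rho_Q$. A bin is *full* once it has been assigned $w_Q^{-2}$ inputs.

**Algorithm 2 (Learner).** Initially all bins are open and there are no records. On input $x_t$:

1. If $x_t=\mathbf 0$, commit and end the round.
2. Assign $x_t$ to the largest bin $Q\ni x_t$ that is not full. If $Q$ is an inner root, commit and end the round.
3. If this is the first input of $Q$, close $Q$ if some record $(z,\ell)$ has $\ell\ge1/w_Q$ and $\|x_t-z\|\le\ell/2$.
4. If $Q$ is closed, abstain and end the round.
5. Commit. If this is the first input of $Q$, store the record $(x_t,-r_t)$. Close $Q$ if its total observed reward is below $-1/w_Q$.

Step 5 limits the loss in each bin. Step 3 keeps neighboring bins from repeating a catastrophe.

**Theorem 3 (Main result).** *The following hold for every $\mathbf x$ and every $r\in\mathcal R$.*

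1. *With constant thresholds $\kappa_j=\kappa$,*
$$\mathbb E[\mathrm{Harm}]\lesssim V(\mathbf x)/\kappa,\qquad\mathbb E[\mathrm{Miss}]\lesssim(1+\kappa\Lambda)\,V(\mathbf x).$$
2. *With $H=1$ and $\kappa_j=j^{-1/2}$, the algorithm is anytime and*
$$\mathbb E[\mathrm{Reg}]\lesssim V(\mathbf x)\sqrt{\ln(2+V(\mathbf x))}.$$

*If $\sigma=0$, both statements hold with absolute constants in every metric space with a distinguished origin.*

Taking $\kappa=1/\alpha$ attains, up to constants, every pair $(\alpha,\beta)$ that Theorem 1 allows. For $n\ge2$, $T\ge3$ and $H\le T$, the optimal competitive ratio is therefore
$$\Theta\Big(\sqrt{\min\{T/H,\ \ln T\}}\Big).$$
Seeing $T/\ln T$ rounds ahead does not improve its order. Without noise, the plane is already as hard as any metric space.

**Theorem 4 (When foresight does not help).** *If $n=1$, an anytime online algorithm has $\mathbb E[\mathrm{Reg}]\lesssim V(\mathbf x)$. In any dimension, if $r\ge-1$, the learner without a gate has $\mathbb E[\mathrm{Reg}]\lesssim V_{\rm bd}(\mathbf x)$.*

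## 6 PROOF SKETCH

We first identify costs that even the clairvoyant must pay, and then charge the gate and the learner to them. Throughout, $\mathbf u$ is the admitted subsequence, which depends only on $\mathbf x$.

**Lemma 2 (What the clairvoyant pays).** *In any metric space, every separated family satisfies*
$$V(\mathbf x)\ge\frac1{32}\sum_i\min\Big\{N(z_i,\rho_i)\min(1,\rho_i),\ \max\big(\rho_i,\sigma^2/\rho_i\big)\Big\}.$$
*In particular, $\Phi\le32V(\mathbf x)$. If all $\rho_i\le1$, the same bound holds for $V_{\rm bd}(\mathbf x)$.*

*Proof idea.* Make the reward negative around each ball, and hide a profitable region inside a random half of them. The only way to look for that region is to risk the loss.

**Lemma 3 (The gate).** *In any metric space:*

- *(a) The gate rejects at most $8\Phi+128\,\Phi\sum_{j\ge4:\,2^j\le128\Phi}\kappa_j$ inputs.*
- *(b) If $\kappa_j=\kappa$, it also rejects at most $8\Phi+64\kappa\lceil T/H\rceil\Phi$ inputs.*
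- *(c) If $\kappa_j=\kappa$, then $P(\mathbf u)\le16\Phi/\kappa$. If $\kappa_j=j^{-1/2}$, then $P(\mathbf u)\le16\Phi\sqrt{\log_2(2+\Phi)}$.*

*Proof idea.* Inputs that remain isolated at time $T$ are costly for the clairvoyant too. Every other rejection is a wait for neighbors who do arrive, and such waiting costs $O(\kappa_j\Phi)$ at scale $2^j$. Lower thresholds shorten the waits but admit larger risks. Balancing the two produces the square root.

Let $S(\mathbf u)=\sum_Qw_Qk_Q$, where $k_Q$ is the number of inputs assigned to bin $Q$.

**Lemma 4 (The learner).** *On any fixed sequence $\mathbf u$, Algorithm 2 has $\mathbb E[\mathrm{Miss}]\lesssim S(\mathbf u)$ and $\mathbb E[\mathrm{Harm}]\lesssim S(\mathbf u)+P(\mathbf u)$. The term $P(\mathbf u)$ can be dropped if $r\ge-1$. Moreover, $S(\mathbf u)\le4\sum_z\sqrt{m_z}$, where $m_z$ is the multiplicity of $z$ in $\mathbf u$.*

*Proof idea.* A bin costs $O(1/w_Q)$ plus its first loss. The records force large first losses to form a separated family.

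**Lemma 5 (The cost of noise is unavoidable).** *If $\sigma>0$, then $S(\mathbf u)\lesssim V_{\rm bd}(\mathbf x)$.*

*Proof idea.* A separated family of bins accounts for a constant fraction of $S(\mathbf u)$, so Lemma 2 applies.

## 7 CONCLUSION

Unbounded losses make future inputs valuable in a way that bounded losses do not. We determined this value up to constants for every lookahead and every balance between harm and forgone reward. Several limitations remain.

**The noisy constants depend on the dimension.** Our dimension-free bound requires $\sigma=0$. We do not know the optimal ratio for noisy rewards in general metric spaces.

**The lower bounds use an adversarial order.** They say nothing about i.i.d. inputs. Conversely, Theorem 3 does not subsume the guarantee of Liaw and Plaut (2026) for every fixed distribution, because a factor $\sqrt{\ln T}$ can erase a barely sublinear bound.

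**The benchmark is a worst case over rewards.** A guarantee relative to $V(\mathbf x)$ does not adapt to a benign $r$, and it still permits large individual losses. Our algorithms also need the Lipschitz constant.

## References

- Alon, N. and Azar, Y. (1993). On-line Steiner trees in the Euclidean plane. *Discrete & Computational Geometry*.
- Ben-David, S., Kushilevitz, E., and Mansour, Y. (1997). Online learning versus offline learning. *Machine Learning*.
- Blanchard, M., Edelman, E., Goel, S., Narayanan, S., and Yu, J. (2026). Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579.
- Blanchard, M., Hanneke, S., and Jaillet, P. (2023a). Contextual bandits and optimistically universal learning. arXiv:2301.00241.
- Blanchard, M., Hanneke, S., and Jaillet, P. (2023b). Adversarial rewards in universal learning for contextual bandits. arXiv preprint.
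- Chase, Z., Hanneke, S., Moran, S., and Shafer, J. (2025). Optimal mistake bounds for transductive online learning. *NeurIPS*.
- Edelman, E. and Goel, S. (2026). Reliable abstention under adversarial injections: Tight lower bounds and new upper bounds. arXiv:2602.20111.
- Hanneke, S. (2021). Learning whenever learning is possible: Universal learning under general stochastic processes. *JMLR*.
- Helmbold, D., Littlestone, N., and Long, P. (2000). Apple tasting. *Information and Computation*.
- Imase, M. and Waxman, B. (1991). Dynamic Steiner tree problem. *SIAM Journal on Discrete Mathematics*.
- Liaw, S. and Plaut, B. (2026). Learning when not to learn: Risk-sensitive abstention in bandits with unbounded rewards. *AISTATS*. arXiv:2510.14884.
- Piyavskii, S. (1972). An algorithm for finding the absolute extremum of a function. *USSR Computational Mathematics and Mathematical Physics*.
- Plaut, B., Zhu, H., and Russell, S. (2025). Avoiding catastrophe in online learning by asking for help. *ICML*.
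- Rigollet, P. and Zeevi, A. (2010). Nonparametric bandits with covariates. *COLT*.
- Slivkins, A. (2014). Contextual bandits with similarity information. *JMLR*.
- Umboh, S. (2015). Online network design algorithms via hierarchical decompositions. *SODA*.
- Zhao, P., Fan, R., Wang, S., Shen, L., Zhang, Q., Ke, Z., and Zheng, T. (2025). Contextual bandits for unbounded context distributions. *ICML*. arXiv:2408.09655.

## A PROOF OF MAIN RESULT

In a general metric space, $\|x-z\|$ denotes distance and $\|x\|$ denotes distance to the origin.

### A.1 Proof of Lemma 2

We use the standard hypercube method (see Rigollet and Zeevi, 2010). Write $d_i(x)=\|x-z_i\|$, and choose $\varepsilon\in(0,1]$ with $\varepsilon\le\|z_i\|-4\rho_i$ for all $i$. Define
$$g=\min\Big\{0,\ \min_i\max(-\rho_i,\ d_i-4\rho_i)\Big\},\qquad f_i=\min\{1,\ \rho_i,\ 2\rho_i-d_i\}.$$
For a set $I$ of indices, let
$$r_I(x)=\max\Big\{g(x),\ \varepsilon-\|x\|,\ \max_{i\in I}f_i(x)\Big\}.$$
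Then $r_I\in\mathcal R$, and $r_I\ge-1$ if all $\rho_i\le1$.

The balls $D_i=B(z_i,3\rho_i)$ are disjoint. Separation gives $d_j-4\rho_j\ge4\rho_i-d_i$ for $j\ne i$. It follows that $f_i\le g$ outside $D_i$, and that $g=-\rho_i\ge\varepsilon-\|x\|$ on $D_i$. Thus membership of $i$ in $I$ affects $r_I$ only on $D_i$, as follows.

- If $i\notin I$, then $r_I=-\rho_i$ on $D_i$.
- If $i\in I$, then $|r_I|\le\rho_i$ on $D_i$, and $r_I=\min(1,\rho_i)$ on $B(z_i,\rho_i)$.

Choose $I$ uniformly at random. Fix $i$ and condition on the other memberships. Abbreviate $\rho=\rho_i$ and $N=N(z_i,\rho_i)$. Let $k$ be the expected number of commits in $D_i$ when $i\notin I$. The regret on $D_i$ is then $k\rho$.

The two cases can be coupled until the first commit in $D_i$, so their total variation distance is at most $k$. If $\sigma>0$, their KL divergence is at most $2k\rho^2/\sigma^2$, and Pinsker's inequality also bounds the distance by $\rho\sqrt k/\sigma$.

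Suppose that
$$k\le\min\big\{N/4,\ \max\big(1/4,\ \sigma^2/(16\rho^2)\big)\big\}.$$
Then the distance is at most $1/4$. When $i\in I$, the expected number of commits in $B(z_i,\rho)$ is therefore at most $N/2$, and the regret there is at least $N\min(1,\rho)/2$.

If the supposition fails, $k\rho$ is at least $1/16$ of the $i$th summand in the lemma. Either way, the average regret on $D_i$ is at least $1/32$ of that summand. Sum over $i$. ∎

### A.2 Proof of Lemma 3

We use Vitali's greedy selection. Given finitely many points $x$ with radii $8\le\rho_x\le\|x\|$, repeatedly choose an uncovered point of largest radius and cover its ball. The chosen balls $B(z_i,\rho_i)$ cover all the points, and $\|z_i-z_j\|>\max(\rho_i,\rho_j)$. Hence the family $(z_i,\rho_i/8)$ is separated. In particular,
$$N(z_i,\rho_i/8)\ge\rho_i/64\ \text{ for all }i\quad\Longrightarrow\quad\sum_i\rho_i\le64\Phi.\tag{3}$$

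Call an input $x$ *sparse* if $N(x,\rho)<\rho/8$ for some power of two $\rho\le\|x\|$, and *dense* otherwise. For sparse $x$, let $\rho_x$ be the smallest such radius. Since $x$ counts itself, $\rho_x\ge16$. Minimality gives $N(x,\rho_x/8)\ge\rho_x/64$. By (3), the number of rounds with sparse inputs is at most $\sum_i\rho_i/8\le8\Phi$.

(a) Consider the dense inputs that fail the test at radius $\rho=2^j$. Take a maximal subset $M$ of them with pairwise distances greater than $\rho/2$. The pairs $(z,\rho/16)$ for $z\in M$ are separated, and $N(z,\rho/16)\ge\rho/128$ by density. Thus $|M|\le128\Phi/\rho$, and $M$ is empty if $\rho>128\Phi$.

The balls $B(z,\rho/2)$ for $z\in M$ cover the inputs under consideration. The $k$th input to arrive in such a ball has $N_t(x_t,\rho)\ge k$, so at most $\kappa_j\rho$ inputs in the ball fail this test. Scale $j$ therefore rejects at most $128\kappa_j\Phi$ dense inputs. Sum over $j$ and add the sparse inputs.

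(b) There are $\lceil T/H\rceil$ values of $e$. Fix one, and give each dense input rejected with this value a radius at which it fails. Greedy selection and (3) bound the number of these rounds by
$$\sum_iN_e(z_i,\rho_i)\le\kappa\sum_i\rho_i\le64\kappa\Phi.$$
Sum over $e$ and add the sparse inputs.

(c) Consider a pair $(z,\rho)$ from a family in the definition of $P(\mathbf u)$, and put $v=\min\{\rho,N(z,\rho)\}\ge1$. If $\rho<16$, then $\rho\le16v$. Otherwise choose $j$ with $2^j\le\rho<2^{j+1}$. Since $z$ was admitted and $2^j\le\|z\|$, we have $v\ge\kappa_j2^j$, so $\rho\le2v/\kappa_j$.

When $\kappa_j=j^{-1/2}$, we also have $\Phi\ge v\ge2^{j/2}$, so $1/\kappa_j\le\sqrt{2\log_2\Phi}$. The values $v$ sum to at most $\Phi$, which gives both bounds. ∎

### A.3 Proof of Lemma 4

**Part 1: Counting bins.** On an inner root, $r>-17\rho_Q$, so inner roots cost $O(S(\mathbf u))$ in total. Let $\mathcal Q$ be the set of all other bins that receive an input. A root in $\mathcal Q$ has $1/w_Q=1/w_0\lesssim w_Qk_Q$. Any other bin in $\mathcal Q$ is one of $2^n$ children of a full bin $Q'$, and $w_{Q'}k_{Q'}=1/w_{Q'}$. Hence
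$$\sum_{Q\in\mathcal Q}1/w_Q\lesssim S(\mathbf u).\tag{4}$$

**Part 2: Bins closed by a record.** Suppose a record $(z,\ell)$, observed with noise $\eta$, closes a bin containing a point of positive reward. That point is within $\ell/2+1$ of $z$, so $r(z)>-\ell/2-1$. Since $r(z)+\eta=-\ell$, we get $\ell\le2+2|\eta|$.

A record can close only $O(\ell^{2n})$ bins, each receiving at most $\ell^2$ inputs. It therefore causes $O((1+|\eta|)^{2n+2})$ missed reward, which is $O(1)$ in expectation. Each bin makes at most one record, so (4) bounds the total by $O(S(\mathbf u))$.

**Part 3: Bins that are tried.** Condition on the learner committing on the first input of $Q\in\mathcal Q$. This event is independent of the noise on the rounds assigned to $Q$. Write $w=w_Q$, and let $d_Q$ be the value of $r^-$ at that first input.

We first bound the missed reward. If $r\le2\rho_Q$ on $Q$, it is at most $2\rho_Q/w^2\lesssim1/w$. Otherwise $\mu=\inf_Qr>\rho_Q$ and $r\le2\mu$ on $Q$. If $\sigma=0$, the bin then never closes. If $\sigma>0$, let $Y$ be its running total of observed rewards. The process $e^{-2\mu Y/\sigma^2}$ is a supermartingale, so by Ville's inequality the expected missed reward is at most
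$$2\mu w^{-2}e^{-2\mu/(\sigma^2w)}\le\sigma^2/w.$$

Harm is possible only if $r<0$ somewhere on $Q$, in which case $r\le\rho_Q$ on $Q$. The final total satisfies
$$Y\ge-1/w-d_Q-\rho_Q-\max_t|\eta_t|,$$
where the maximum is over at most $w^{-2}$ rounds and so has mean at most $\sigma/w$. By optional stopping and the identity $r^-=r^+-r$, the expected harm is at most
$$\rho_Q/w^2-\mathbb EY\le d_Q+O(1/w).$$

**Part 4: First losses.** By (4), it remains to bound the sum of $d_Q$ over tried bins. Call a tried bin *severe* if $d_Q\ge36/w_Q+2|\eta|$, where $\eta$ is its first noise term. The other bins contribute $O(S(\mathbf u))$ in expectation. If $r\ge-1$, no bin is severe.

List the severe bins in order of arrival, with first inputs $z_i$, losses $d_i$, sides $w_i$ and records $(z_i,\ell_i)$. Then $\ell_i\ge d_i/2$.

Suppose $i<j$ and $\|z_i-z_j\|\le d_i/4$. Then $\|z_i-z_j\|\le\ell_i/2$. Also $d_j\le5d_i/4$, so $1/w_j\le d_j/36\le\ell_i$. Record $i$ would have closed bin $j$, a contradiction.

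Therefore $d_i<4\|z_i-z_j\|$, and Lipschitz continuity gives $d_i+d_j<9\|z_i-z_j\|$. Moreover $d_i<\|z_i\|$, because $r(\mathbf 0)>0$. The family $(z_i,d_i/36)$ is thus separated with radii at least 1, and $\sum_id_i\le36P(\mathbf u)$.

**Part 5: Repeated inputs.** If the $k$th occurrence of $z$ is assigned side $w$, then all of its first $k$ occurrences went to bins containing $z$ with side at least $w$. These bins have total capacity at most $\frac43w^{-2}$, so $w\le2/\sqrt k$. Summing over $k\le m_z$ gives at most $4\sqrt{m_z}$. ∎

### A.4 Proof of Lemma 5

Say that two bins *conflict* if $\|z_Q-z_{Q'}\|<4(\rho_Q+\rho_{Q'})$. Pairwise nonconflicting bins give a separated family with radii at most 1. Since $k_Q\le\min\{N(z_Q,\rho_Q),w_Q^{-2}\}$, Lemma 2 shows that $\sum w_Qk_Q\lesssim V_{\rm bd}(\mathbf x)$ over any such collection. Note that a bin conflicts with only $O(1)$ bins of each side length at least its own.

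First consider the full bins. Repeatedly select a smallest remaining one and discard those that conflict with it. Each selected $Q$ discards bins of total weight $\sum1/w_{Q'}\lesssim1/w_Q$, by a geometric series. Thus $\sum_{Q\text{ full}}1/w_Q\lesssim V_{\rm bd}(\mathbf x)$. Every used bin that is not a root has a full parent, so this bounds the contribution of all such bins to $S(\mathbf u)$.

Now consider two conflicting roots with $\rho_Q<\rho_{Q'}$. The smaller one is inner, so
$$8\rho_{Q'}\le\|z_{Q'}\|<17\rho_Q+4(\rho_Q+\rho_{Q'}),$$
which gives $\rho_{Q'}<6\rho_Q$. The conflict graph on roots therefore has bounded degree. It splits into $O(1)$ nonconflicting collections, each contributing $O(V_{\rm bd}(\mathbf x))$. ∎

### A.5 Proof of Theorem 3

We claim that on the admitted rounds,
$$\mathbb E[\mathrm{Miss}]\lesssim V_{\rm bd}(\mathbf x),\qquad\mathbb E[\mathrm{Harm}]\lesssim V_{\rm bd}(\mathbf x)+P(\mathbf u),\tag{5}$$
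and that $P(\mathbf u)$ can be dropped if $r\ge-1$. For $\sigma>0$, this follows from Lemmas 4 and 5.

For $\sigma=0$, the exclusion rule misses no reward. Let its harmful commits occur at $z_1,z_2,\dots$, with losses $d_1,d_2,\dots$. For $i<j$ the rule ensures $d_i<\|z_i-z_j\|$, so $d_i+d_j<3\|z_i-z_j\|$. Also $d_i<\|z_i\|$, so the family $(z_i,d_i/12)$ is separated.

The radii that are at least 1 sum to at most $P(\mathbf u)$, and there are none if $r\ge-1$. The others sum to at most $32V_{\rm bd}(\mathbf x)$ by Lemma 2. This proves (5) in any metric space, with absolute constants.

Each rejected round adds at most 1 to $\mathrm{Miss}$. For constant thresholds, Lemma 3 and $\Phi\le T$ give $O((1+\kappa\Lambda)\Phi)$ rejections and $P(\mathbf u)\le16\Phi/\kappa$. For $\kappa_j=j^{-1/2}$, both quantities are $O(\Phi\sqrt{\ln(2+\Phi)})$. Combining these bounds with (5) and $\Phi\le32V(\mathbf x)$ proves both parts. ∎

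### A.6 Proof of Theorem 4

For bounded rewards, apply (5) with $\mathbf u=\mathbf x$.

For $n=1$, admit every input with $|x_t|<16$. For $j\ge4$, admit an input in the shell $2^j\le|x|<2^{j+1}$ once that shell has received $2^j$ inputs. If $M_j$ is the final count of the shell, the number of rejections is at most
$$U=\sum_{j\ge4}\min\{M_j,2^j\}.$$

Cover shell $j$ by 16 intervals of radius $2^j/16$ centered in it, and keep the one containing the most inputs. The kept intervals with even $j$ form a separated family, as do those with odd $j$. Hence $U\le32\Phi$.

Every admitted input has norm at most $\max\{16,2U\}$. The intervals of a separated family are disjoint and have radii below a quarter of the norms of their centers. Therefore $P(\mathbf u)\le\frac54\max\{16,2U\}$. Since $P(\mathbf u)>0$ implies $\Phi\ge1$, we get $P(\mathbf u)\lesssim\Phi$. Now (5) and Lemma 2 give $\mathbb E[\mathrm{Reg}]\lesssim V(\mathbf x)$. ∎
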